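\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\begin{document}

\title{Exact randomized confidence intervals for bounded means\\ using higher sample moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
Distribution-free confidence intervals for a bounded mean are usually conservative. We construct an explicit randomized interval whose coverage \emph{equals} the nominal level for every sample size and for all independent random variables on $[0,1]$ with a common mean in $(0,1)$. For binary data it is the classical optimal randomized binomial interval. For $n$ identically distributed observations with variance $\sigma^2>0$, our lower confidence bound at level $\alpha$ excludes every value below the mean with a probability that is within $C_\alpha/(n\sigma^2)$ of the power of the best level-$\alpha$ test, even if that test is designed for the true distribution. For $\alpha\neq1/2$, no exact bound improves the order $1/n$ in the worst case. We also determine how many sample moments are needed for this accuracy when conservative coverage is allowed. The first three suffice, while every randomized bound based on the first two loses at least order $n^{-1/2}$ for some distribution.

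\section{Introduction}

A main use of concentration inequalities is to give confidence intervals for a mean that hold for every sample size and every distribution on a known interval. The inequality of \citet{hoeffding63} uses the range of the observations, and the inequality of \citet{bennett} also uses their variance. \citet{light} improved both by using the first $p$ moments, and showed that this reduces the sample size needed for an interval of a given width. In that work the moments are known in advance. A statistician who does not know the mean usually does not know the higher moments either, and has only the moments of the sample. This raises two questions. How much of the conservatism of concentration inequalities can the sample moments remove? And how many of them are needed?

Existing results answer the first question to first order. Several intervals are valid for every $n$ and have asymptotically the width of Student's interval. They include those of \citet{romano}, \citet{austern} and \citet{martinez}. They also include the interval based on the statistic of \citet{gaffke}, whose validity was proved by \citet{vlassis} and whose efficiency was studied by \citet{ming}.\footnote{For empirical Bernstein inequalities and for intervals based on betting, see also \citet{maurer}, \citet{waudby}, \citet{orabona} and \citet{voracek}. Some authors call every finite-sample valid procedure exact. We reserve the word for equality in the coverage probability.} First-order efficiency still allows a sizable loss. For example, on binary data Gaffke's bound is the Clopper--Pearson bound, which is conservative and loses power of order $n^{-1/2}$.

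Exact coverage on its own is also available. One can round each observation at random to $0$ or $1$ and use the randomized binomial interval of \citet{stevens}; see \citet{schlag}. Rounding, however, replaces the variance by the largest variance compatible with the mean. A betting test whose wealth is a martingale in $[0,1/\alpha]$ also has exact size after randomization. Such tests in general depend on the order of the data, and we know only of first-order efficiency results for them.

In this paper we show that the conservatism can be removed completely, at all levels at once, with a loss of power of order $1/n$. The construction is one formula. For $m\in(0,1)$ let
\[
A_i=\int_{-1/(1-m)}^{0}\prod_{j\neq i}\bigl(1+\lambda(X_j-m)\bigr)\,d\lambda,
\qquad
B_i=\int_{0}^{1/m}\prod_{j\neq i}\bigl(1+\lambda(X_j-m)\bigr)\,d\lambda,
\]
and
\begin{equation}\label{eq:F}
F(\alpha,m)=\alpha+\sum_{i=1}^n (X_i-m)\min\{(1-\alpha)A_i,\ \alpha B_i\}.
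\end{equation}
The minimum does not involve $X_i$. Hence $F(\alpha,m)$ has expectation $\alpha$ whenever the observations are independent with mean $m$. Our main observation is that for every sample in $[0,1]^n$, the function $F$ is a distribution function in $\alpha$ and is decreasing in $m$. It therefore defines nested randomized intervals with exact coverage (Theorem \ref{thm:exact}).

These intervals are close to uniformly most accurate. For identically distributed observations with variance $\sigma^2>0$ and any $m$ below the mean, the power of our test is within $C_\alpha/(n\sigma^2)$ of the largest power that any level-$\alpha$ test can have at the true distribution (Theorem \ref{thm:opt}). At alternatives of distance $n^{-1/2}$, one more observation changes the Gaussian approximation to the power by order $1/n$. So for a fixed distribution the loss is on the scale of a bounded number of observations \citep{hodges}, whereas a loss of order $n^{-1/2}$ is on the scale of $\sqrt n$ observations. To our knowledge, no distribution-free bound was previously known to have this accuracy. Finally, we answer the second question. A valid bound attains the order $1/n$ with three sample moments, and cannot attain it for all distributions with two (Theorem \ref{thm:moments}).

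Several ingredients are classical. Leave-one-out sums like the one in \eqref{eq:F} are the unbiased estimators of zero described by \citet{hoeffding77}. The integrals are wealths of universal portfolios \citep{cover}, which \citet{orabona} used for confidence sequences. The minimum in \eqref{eq:F} is modeled on the solution of the equation of \citet{stein}. The power comparison follows the principle that first-order efficiency implies second-order efficiency \citep{pfanzagl,bickel}. The skewness correction in Theorem \ref{thm:moments} is the usual one for Student's statistic \citep{hall83}.

\section{Main results}

Section \ref{sec:exact} constructs the exact intervals. Section \ref{sec:opt} compares them with the most powerful tests. Section \ref{sec:moments} studies bounds that use a fixed number of sample moments. The proofs are in Section \ref{sec:proofs}.

We use the following notation. The observations $X=(X_1,\dots,X_n)$ take values in $[0,1]$; any other known bounded interval reduces to this case by an affine map. We write
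\[
\bar X=\frac1n\sum_{i=1}^nX_i,\qquad v=\sum_{i=1}^n(X_i-\bar X)^2,\qquad w=\sum_{i=1}^n(X_i-\bar X)^3 .
\]
The random variable $U$ is uniform on $(0,1)$ and independent of $X$. A \emph{bound} is a measurable real function $L$ of $(X,U)$, used as a lower confidence bound. It is \emph{valid} at level $\alpha\in(0,1)$ if $\P(L>\mu)\le\alpha$ whenever the observations are independent and identically distributed (i.i.d.) with mean $\mu\in(0,1)$. It is \emph{exact} if equality always holds.

We denote the standard normal distribution function and density by $\Phi$ and $\varphi$, and put $z=\Phi^{-1}(1-\alpha)$. The words increasing and decreasing are used in the weak sense. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\alpha$ and may change from line to line. The same applies to the constants in $O(\cdot)$.

\subsection{Exact confidence intervals}\label{sec:exact}

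For $\alpha\in[0,1]$ and $m\in(0,1)$ let $F(\alpha,m)$ be given by \eqref{eq:F}. Define
\[
L_\alpha=\sup\{m\in(0,1):F(\alpha,m)>U\},\qquad \sup\emptyset=0 .
\]

\begin{theorem}\label{thm:exact}
Let $n\geq1$.

(i) For every sample in $[0,1]^n$, the function $F$ is continuous, increasing in $\alpha$ and decreasing in $m$, with $F(0,m)=0$ and $F(1,m)=1$. Consequently $L_\alpha$ is increasing in $\alpha$, and $\P(L_\alpha>m\mid X)=F(\alpha,m)$.

(ii) Let $X_1,\dots,X_n$ be independent random variables on $[0,1]$ with a common mean $\mu\in(0,1)$. They need not be identically distributed. Then for all $0<\alpha<\beta<1$,
\[
\P(L_\alpha>\mu)=\alpha
\qquad\text{and}\qquad
\P(L_\alpha\le\mu\le L_\beta)=\beta-\alpha .
\]
\end{theorem}

In particular, $[L_{\alpha/2},L_{1-\alpha/2}]$ has coverage exactly $1-\alpha$. The interval has no tuning parameter and does not depend on the order of the observations.

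\begin{remark}
(i) The integrands in $A_i$ and $B_i$ are polynomials of degree at most $n-1$. Gauss--Legendre quadrature therefore evaluates $F(\alpha,m)$ without discretization error in $O(n^2)$ arithmetic operations, and $L_\alpha$ can be found by bisection.

(ii) Exactness requires randomization. Otherwise the coverage under a point mass is $0$ or $1$. Some restriction such as a known range is also needed for nontrivial inference \citep{bahadur}.

(iii) Replacing $(X_i,m)$ by $(1-X_i,1-m)$ turns $F(\alpha,m)$ into $1-F(1-\alpha,m)$. Hence our results on the lower endpoint have mirror images for the upper endpoint.
\end{remark}

\noindent\textbf{The approach.}
The following explanation is not used in the proofs. Let $M_k=\sum_j(X_j-m)^k$. For $|\lambda|<1$,
\[
\prod_{j=1}^n\bigl(1+\lambda(X_j-m)\bigr)=\exp\Bigl(\lambda M_1-\frac{\lambda^2}{2}M_2+\frac{\lambda^3}{3}M_3-\cdots\Bigr).
\]
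Suppose that we keep only two terms and put $u=M_1/\sqrt{M_2}$. Then the minimum in \eqref{eq:F} becomes a leave-one-out version of $f(u)/\sqrt{M_2}$, where
\[
f(u)=\min\{(1-\alpha)(1-\Phi(u)),\ \alpha\Phi(u)\}/\varphi(u).
\]
This function solves Stein's equation $uf(u)-f'(u)=\mathbf 1\{u>z\}-\alpha$, so $F$ is close to the indicator of Student's test. The approximation error can take such a function outside $[0,1]$. Keeping all the moments replaces the approximation by algebraic identities, and these identities keep $F$ in $[0,1]$.

\medskip
\noindent\textbf{A simple special case.}
Suppose that the sample consists of $k$ ones and $n-k$ zeros. As a function of $\alpha$, $F$ is piecewise linear with knots at the points $A_i/(A_i+B_i)$. The substitution $q=m+\lambda m(1-m)$ turns the factors of the product into $q/m$ and $(1-q)/(1-m)$, so the knots are incomplete beta ratios. They equal $\P(\mathrm{Bin}(n,m)>k)$ when $X_i=0$ and $\P(\mathrm{Bin}(n,m)\geq k)$ when $X_i=1$. By \eqref{eq:two} below, $F(\cdot,m)$ is the uniform distribution function on the interval between these two probabilities. Thus $F$ is the uniformly most powerful randomized binomial test, and Theorem \ref{thm:exact} extends the interval of \citet{stevens} to all bounded observations.

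\subsection{Comparison with the most powerful tests}\label{sec:opt}

Let $Q$ be a distribution on $[0,1]$ with mean $\mu\in(0,1)$, and let $0<m<\mu$. Consider all randomized tests that reject with probability at most $\alpha$ under every i.i.d.\ law on $[0,1]$ with mean $m$. Let $\beta_n(Q,m)$ be the supremum of their powers at $Q$. The tests may be chosen with knowledge of $Q$. We define the \emph{regret} of a bound $L$ by
\[
\rho_n(L,Q)=\sup_{0<m<\mu}\bigl(\beta_n(Q,m)-\P_Q(L>m)\bigr),
\]
where $\P_Q$ refers to i.i.d.\ observations with law $Q$. Every valid bound $L'$ satisfies $\P_Q(L'>m)\le\beta_n(Q,m)$. So a small regret means that no valid bound excludes any false value below the mean much more often than $L$ does.

\begin{theorem}\label{thm:opt}
Let $\alpha\in(0,1)$. There are constants $C,c>0$, depending only on $\alpha$, with the following properties.

(i) For every $n$ and every sample,
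\[
\P\Bigl(\Bigl|L_\alpha-\Bigl(\bar X-\frac{z\sqrt v}{n}\Bigr)\Bigr|>\frac Cn\ \Bigm|\ X\Bigr)\le Ce^{-cv}.
\]

(ii) For every $n$ and every distribution $Q$ on $[0,1]$ with variance $\sigma^2>0$,
\[
\rho_n(L_\alpha,Q)\le\frac{C}{n\sigma^2}.
\]

(iii) Suppose that $\alpha\ne1/2$. For all large $n$ there is a three-point distribution $Q$ with variance at least $c$ such that $\rho_n(L,Q)\geq c/n$ for every exact bound $L$.
\end{theorem}

Part (i) says that $L_\alpha$ is within $O(1/n)$ of the normal approximation bound, except with a probability that is exponentially small in $v$. Part (ii) needs no smoothness condition on $Q$, and it includes lattice distributions.

\subsection{The number of sample moments that is needed}\label{sec:moments}

The bound $L_\alpha$ uses all the sample moments. If we ask for validity rather than exactness, three moments give the same order of regret. Let $\xi$ be a function of $U$ that has density proportional to $(\sin(x/16)/x)^4$.

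\begin{theorem}\label{thm:moments}
Let $\alpha\in(0,1)$. There are constants $K,C,c>0$, depending only on $\alpha$, with the following properties.

(i) Define
\[
\widetilde L=\bar X-\frac1n\Bigl(z\sqrt v-\frac{2z^2+1}{6}\,\frac wv+\frac K{\sqrt v}+\xi\Bigr)\quad\text{if } v\geq K/\alpha,
\]
and $\widetilde L=0$ otherwise. Then $\widetilde L$ is valid for every $n$. For every distribution $Q$ on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$,
\[
\alpha-\frac C{n\sigma^2}\le\P_Q(\widetilde L>\mu)\le\alpha
\qquad\text{and}\qquad
\rho_n(\widetilde L,Q)\le\frac C{n\sigma^2}.
\]

(ii) Let $n$ be large, and let $L$ be a valid bound that depends only on $(\bar X,v,U)$. Then there is a distribution $Q$ on $[0,1]$, with a density and with variance at least $c$, such that $\rho_n(L,Q)\geq c/\sqrt n$.
\end{theorem}

Part (ii) applies to every empirical Bernstein inequality that is a function of the sample mean and sample variance, whatever its constants. The noise $\xi$ in part (i) removes lattice effects. We have not computed a numerical value for $K$, so $L_\alpha$ is the bound to use in practice.

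\section{Conclusions}

With randomization and the sample's higher moments, a distribution-free interval for a bounded mean can have exact coverage at every sample size (Theorem \ref{thm:exact}). For i.i.d.\ data its one-sided regret is $O(1/(n\sigma^2))$ (Theorem \ref{thm:opt}). Three is the smallest number of initial sample moments with which a valid bound can achieve this regret for all distributions (Theorem \ref{thm:moments}). We have not determined the best constants, or whether a bound that is valid but not exact can have worst-case regret $o(1/n)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the results in Section \ref{sec:exact}}

Put $y_i=X_i-m$, $\lambda_-=-1/(1-m)$ and $\lambda_+=1/m$. Let $R(\lambda)=\prod_k(1+\lambda y_k)$. Let $R_i$ be this product with the $i$th factor omitted, and $R_{ij}$ the product with the $i$th and $j$th factors omitted. Every factor is positive on $(\lambda_-,\lambda_+)$, and
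\begin{equation}\label{eq:ends}
R(\lambda_+)=\prod_k\frac{X_k}{m},\qquad R(\lambda_-)=\prod_k\frac{1-X_k}{1-m}.
\end{equation}
We also put
\[
D_i=\alpha B_i-(1-\alpha)A_i=\int_{\lambda_-}^{\lambda_+}\omega(\lambda)R_i(\lambda)\,d\lambda,
\qquad
\omega(\lambda)=\alpha\mathbf 1\{\lambda>0\}-(1-\alpha)\mathbf 1\{\lambda<0\}.
\]

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Continuity and the values at $\alpha=0$ and $\alpha=1$ are clear from \eqref{eq:F}. Let $0<\alpha<1$.

\step{1} \emph{Two formulas for $F$.}
Since $\sum_iy_iR_i=R'$ and $R(0)=1$, we have
\[
\sum_iy_iB_i=R(\lambda_+)-1,\qquad \sum_iy_iA_i=1-R(\lambda_-).
\]
Let $J=\{i:D_i>0\}$. The minimum in \eqref{eq:F} equals $\alpha B_i-D_i\mathbf 1\{i\in J\}$. It also equals $(1-\alpha)A_i+D_i\mathbf 1\{i\notin J\}$. Therefore
\begin{equation}\label{eq:two}
F=\alpha R(\lambda_+)-\sum_{i\in J}y_iD_i
=1-(1-\alpha)R(\lambda_-)+\sum_{j\notin J}y_jD_j .
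\end{equation}

\step{2} \emph{The order of the $D_i$.}
For $i\neq j$ we have $R_i-R_j=\lambda(y_j-y_i)R_{ij}$. Since $\lambda\omega(\lambda)>0$ for $\lambda\neq0$,
\begin{equation}\label{eq:order}
D_i-D_j=(y_j-y_i)c_{ij},\qquad
c_{ij}=c_{ji}=\int_{\lambda_-}^{\lambda_+}\lambda\omega(\lambda)R_{ij}(\lambda)\,d\lambda>0 .
\end{equation}
In particular, $y_i<y_j$ whenever $i\in J$ and $j\notin J$.

\step{3} \emph{$F$ is increasing in $\alpha$.}
Each $D_i$ is strictly increasing in $\alpha$. Hence, except at finitely many $\alpha$, no $D_i$ vanishes and $J$ is locally constant. At such points \eqref{eq:two} gives
\[
\partial_\alpha F=R(\lambda_+)-\sum_{i\in J}y_i(A_i+B_i)
=R(\lambda_-)+\sum_{j\notin J}y_j(A_j+B_j).
\]
By Step 2, either $y_i\le0$ for all $i\in J$, or $y_j\geq0$ for all $j\notin J$. So one of these two expressions is a sum of nonnegative terms. Thus $F$ is increasing in $\alpha$, and $0\le F\le1$.

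\step{4} \emph{$F$ is decreasing in $m$.}
Let $\dot D_i=-\partial_mD_i$. Differentiating the integrand and the limits of integration gives
\[
\dot D_i=\sum_{j\ne i}c_{ij}+\alpha\lambda_+^2R_i(\lambda_+)+(1-\alpha)\lambda_-^2R_i(\lambda_-).
\]
So $\dot D_i>0$, and $\dot D_i\geq c_{ij}$ for all $j\neq i$. Except at finitely many $m$, no $D_i$ vanishes and $J$ is locally constant. Put $b_i=D_i+y_i\dot D_i$, so that $\partial_m(y_iD_i)=-b_i$. By \eqref{eq:ends}, $R(\lambda_+)$ is decreasing in $m$ and $R(\lambda_-)$ is increasing in $m$. Hence \eqref{eq:two} gives both
\[
\partial_mF\le\sum_{i\in J}b_i
\qquad\text{and}\qquad
\partial_mF\le-\sum_{j\notin J}b_j .
\]
Suppose that $\partial_mF>0$. Then there are $i\in J$ and $j\notin J$ with $b_i>0>b_j$. This means that $y_i>-D_i/\dot D_i$ and $y_j<-D_j/\dot D_j$. Since $D_i>0\geq D_j$, we get
\[
y_j-y_i<\frac{D_i}{\dot D_i}+\frac{-D_j}{\dot D_j}\le\frac{D_i-D_j}{c_{ij}},
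\]
which contradicts \eqref{eq:order}. Thus $F$ is decreasing in $m$.

By continuity and monotonicity, $L_\alpha>m$ holds if and only if $F(\alpha,m)>U$. This completes the proof of part (i).

\step{5} \emph{Coverage.}
Take $m=\mu$. Each $y_i$ has mean zero and is independent of the bounded pair $(A_i,B_i)$. Hence $\P(L_\alpha>\mu)=\E F(\alpha,\mu)=\alpha$. By bounded convergence, $\P(L_\beta\geq\mu)=\lim_{m\uparrow\mu}\E F(\beta,m)=\beta$. Since $L_\alpha\le L_\beta$, part (ii) follows.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:opt}}

\begin{proof}[Proof of Theorem \ref{thm:opt} part (i)]
By enlarging $C$ we may assume that $V=\sqrt v$ is large. Let $|u-z|\le1$ and $m=\bar X-uV/n$. Since $v\le n\bar X(1-\bar X)$, we have $m\in(0,1)$. Moreover $|y_j|\le1$, and for every $i$,
\[
\sum_{j\ne i}y_j=uV+O(1),\qquad \sum_{j\ne i}y_j^2=v+O(1).
\]
For $|a|\le1/2$ we have $\log(1+a)=a-a^2/2+O(|a|^3)$ and $\log(1+a)\le a-a^2/4$. So for $|t|\le V/2$,
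\[
\log R_i(t/V)=ut-\frac{t^2}2+O\Bigl(\frac{|t|+|t|^3}{V}\Bigr),
\qquad
\log R_i(t/V)\le C|t|-\frac{t^2}5 .
\]
On this range it follows that
\[
\bigl|R_i(t/V)-e^{ut-t^2/2}\bigr|\le CV^{-1}(|t|+|t|^3)e^{C|t|-t^2/5}.
\]
We also get $\log R_i(\pm1/2)\le-cv$. The function $\log R_i$ is concave and vanishes at $0$. Hence $R_i(\lambda)\le e^{-cv|\lambda|}$ for all $\lambda\in[\lambda_-,\lambda_+]$ with $|\lambda|\geq1/2$. The same argument applies to $R$ and gives $R(\lambda_\pm)\le e^{-cv}$.

Integrating these estimates, we obtain
\[
VB_i=\frac{\Phi(u)}{\varphi(u)}+O(1/V),\qquad
VA_i=\frac{1-\Phi(u)}{\varphi(u)}+O(1/V),
\]
and therefore
\[
VD_i=\frac{\Phi(u)-\Phi(z)}{\varphi(u)}+O(1/V),
\]
uniformly in $i$ and $u$. Fix a sufficiently large constant $C_0$. For $u=z+C_0/V$ all the $D_i$ are positive, and \eqref{eq:two} gives $F=1-(1-\alpha)R(\lambda_-)\geq1-e^{-cv}$. For $u=z-C_0/V$ all the $D_i$ are negative, and $F=\alpha R(\lambda_+)\le e^{-cv}$. The claim follows because $F(\alpha,m)=\P(L_\alpha>m\mid X)$.
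\end{proof}

Part (ii) rests on two lemmas, which we also use for Theorem \ref{thm:moments}. Let the observations be i.i.d.\ with law $Q$, mean $\mu$ and variance $\sigma^2>0$. Put
\[
\tau=\sigma\sqrt n,\qquad \kappa=\frac{\E(X_1-\mu)^3}{\sigma^2}\in[-1,1],\qquad
S_k=\sum_{i=1}^n\bigl((X_i-\mu)^k-\E(X_1-\mu)^k\bigr),
\]
\[
N=1+\frac{|S_1|+|S_2|+|S_3|}{\tau},\qquad G=\{N\le\tau^{1/4}\}.
\]

\begin{lemma}\label{lem:basic}
Suppose that $\tau$ exceeds a sufficiently large absolute constant.

(i) $\P(N>a)\le Ce^{-ca}$ for all $a>0$.

(ii) On $G$ we have $\sqrt v=\tau+S_2/(2\tau)+O(N^2/\tau)$ and $w/v=\kappa+O(N/\tau)$. In particular, $\sqrt v=\tau+O(N)$ and $\tau/2\le\sqrt v\le2\tau$.

(iii) Let $T=\sum_ig(X_i)$, where $|g|\le2$, $\E g(X_1)=0$ and $\E g(X_1)^2\geq\sigma^2/4$. Then for all $t\in\mathbb R$,
\[
\E\frac{N^{10}}{1+(T-t)^2}\le\frac C\tau .
\]
\end{lemma}

\begin{proof}
(i) The summands of $S_k$ are bounded by $2$ and have variance at most $\sigma^2$. The claim follows from Bernstein's inequality.

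(ii) We have $v=\tau^2+S_2-S_1^2/n$ and $S_1^2/n\le N^2$. We also have
\[
w=\kappa\tau^2+S_3-\frac{3S_1}{n}\sum_i(X_i-\mu)^2+\frac{2S_1^3}{n^2}=\kappa\tau^2+O(N\tau).
\]
Both expansions now follow from Taylor's formula.

(iii) Split the indices into two blocks of size at least $n/3$. Define $N'$ and $N''$ like $N$, with the sums restricted to the first and second block respectively. Then $N^{10}\le C((N')^{10}+(N'')^{10})$, and both terms have bounded expectation by the proof of (i). By the Berry--Esseen theorem, the sum of $g(X_i)$ over one block falls in any given interval of length one with probability at most $C/\tau$. So the conditional expectation of $(1+(T-t)^2)^{-1}$ given the other block is at most $C/\tau$. Condition on the first block for the term with $N'$, and on the second block for the term with $N''$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $L$ be a bound and put $\Delta=n(\bar X-L)-z\sqrt v$. Suppose that for some constant $K_0$:

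(a) $\P_P(L>m)\geq\alpha-K_0/(ns^2)$ for every distribution $P$ on $[0,1]$ with mean $m$ and variance $s^2>0$;

(b) $\P(|\Delta|\geq t\mid X)\le K_0(t^{-3}+v^{-1})$ for every sample and every $t>0$.

\noindent Then $\rho_n(L,Q)\le C/\tau^2$, where $C$ depends only on $\alpha$ and $K_0$.
\end{lemma}

\begin{proof}
Here constants may depend on $K_0$. We may assume that $\tau$ is large. Fix $0<m<\mu$ and put
\[
h=\frac{n(\mu-m)}{\tau},\qquad Y=n(\bar X-m)-z\tau=S_1+(h-z)\tau .
\]
Then
\begin{equation}\label{eq:reject}
L>m\iff\Delta<Y+z(\tau-\sqrt v),
\end{equation}
and $z(\tau-\sqrt v)=O(N)$ on $G$.

\step{1} \emph{Distant alternatives.}
Suppose that $h>\tau^{1/10}$. On the event $\{N\le\tau^{1/10}/2\}$ we have $Y+z(\tau-\sqrt v)\geq\tau$ and $v\geq\tau^2/4$. So (b) and Lemma \ref{lem:basic}(i) give $\P_Q(L\le m)\le C/\tau^2$, which suffices. From now on let $h\le\tau^{1/10}$.

\step{2} \emph{Reduction to one null distribution.}
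Let $\theta=h/\tau=(\mu-m)/\sigma^2$, so that $\theta\le1/2$. Define $P(dx)=(1-\theta(x-\mu))Q(dx)$. This is a probability distribution with mean $m$ and variance at least $\sigma^2/2$. Put
\[
\Lambda=\prod_i\bigl(1-\theta(X_i-\mu)\bigr),\qquad k=e^{zh-h^2/2}\le e^{z^2/2},\qquad \pi=\P(L>m\mid X).
\]
Let $\psi$ be any test with $\E_P\psi\le\alpha$. Define $\varepsilon=1-\pi$ if $k\Lambda<1$, and $\varepsilon=\pi$ otherwise. By (a),
\begin{equation}\label{eq:NP}
\E_Q(\psi-\pi)=\E_Q\bigl[(\psi-\pi)(1-k\Lambda)\bigr]+k\,\E_P(\psi-\pi)
\le\E_Q\bigl[\varepsilon|1-k\Lambda|\bigr]+\frac C{\tau^2}.
\end{equation}
We have $\E_Q\Lambda^2=(1+\theta^2\sigma^2)^n\le e^{h^2}\le\exp(\tau^{1/5})$ and $\P_Q(G^c)\le C\exp(-c\tau^{1/4})$. By the Cauchy--Schwarz inequality, $G^c$ contributes at most $C/\tau^2$ to the last expectation in \eqref{eq:NP}.

\step{3} \emph{The contribution of $G$.}
On $G$, Taylor's formula gives
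\[
\log(k\Lambda)=zh-\frac{h^2}2-\theta S_1-\frac{\theta^2}2(\tau^2+S_2)+O(\theta^3\tau^2)
=-\theta Y+O\bigl(\theta(hN+h^2)\bigr).
\]
Let $H=C_1(1+h^2)N$ for a sufficiently large constant $C_1\geq1$. Then on $G$,
\[
|\log(k\Lambda)+\theta Y|\le\theta H,\qquad |z(\tau-\sqrt v)|\le H,\qquad 2H\le\tau^{2/3}.
\]
If $|Y|>2H$, then $1-k\Lambda$ has the sign of $Y$, and \eqref{eq:reject} shows that $\varepsilon\le\P(|\Delta|\geq|Y|/2\mid X)$. By (b), it follows that on $G$
\[
\varepsilon\le\frac C{\tau^2}+C\min\Bigl\{1,\frac{H^3}{|Y|^3}\Bigr\}\mathbf 1\{|Y|\le\tau^{2/3}\}.
\]
The first term contributes at most $C/\tau^2$ to \eqref{eq:NP}, because $\E_Q|1-k\Lambda|\le1+k$.

On $G\cap\{|Y|\le\tau^{2/3}\}$ the definition of $Y$ gives $h\le CN$. So $\theta\le CN/\tau$ and $H\le CN^3$. On this event we also have $\theta(|Y|+H)\le1$, and hence $|1-k\Lambda|\le C\theta(|Y|+H)$. Thus
\[
|1-k\Lambda|\min\Bigl\{1,\frac{H^3}{|Y|^3}\Bigr\}
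\le\frac{C\theta H^3}{1+Y^2}\le\frac C\tau\,\frac{N^{10}}{1+Y^2}.
\]
By Lemma \ref{lem:basic}(iii) with $T=S_1$, the right-hand side has expectation at most $C/\tau^2$. So $\E_Q(\psi-\pi)\le C/\tau^2$, uniformly in $\psi$ and $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt} part (ii)]
The bound $L_\alpha$ satisfies condition (a) of Lemma \ref{lem:power} by Theorem \ref{thm:exact}. It satisfies condition (b) by part (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt} part (iii)]
Let $Q_{r,\delta}$ put masses $r(1-\delta)/2$, $1-r$ and $r(1+\delta)/2$ at $0$, $1/2$ and $1$. Let $\nu$ be the number of observations different from $1/2$. Then $\nu$ is binomial with parameters $n$ and $r$, and the conditional law of the sample given $\nu$ does not depend on $r$. Fix $\delta=n^{-1/2}$. Let $p_k(a)$ be the power of the most powerful level-$a$ test of $Q_{r,0}$ against $Q_{r,\delta}$ given $\nu=k$. This test is the randomized sign test.

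\step{1} \emph{The power of an exact bound.}
If $L$ is exact, then $\P(L>1/2)=\alpha$ under $Q_{r,0}$ for every $r$. By completeness of the binomial family, $\P(L>1/2\mid\nu)=\alpha$ under these laws. Hence $\P(L>1/2)\le\E p_\nu(\alpha)$ under $Q_{r,\delta}$.

\step{2} \emph{The slope of $p_k$ depends on the parity of $k$.}
Let $Z_k$ be a sum of $k$ independent symmetric signs, and let $\eta=\frac12\log\frac{1+\delta}{1-\delta}\geq\delta$. Let $s$ be a possible value of $Z_k$. On the interval between $\P(Z_k>s)$ and $\P(Z_k\geq s)$, the function $p_k$ is linear with slope $(1-\delta^2)^{k/2}e^{s\eta}$. By the normal approximation to the symmetric binomial law \citep[Chapter VII]{uspensky}, the endpoints of this interval are $1-\Phi((s\pm1)/\sqrt k)+O(1/k)$.

Since $z\neq0$, for large $n$ there are integers $k_0\in[n/3,2n/3]$ and $j$ such that
\[
j+\tfrac14\le z\sqrt k\le j+\tfrac34\qquad\text{whenever }|k-k_0|\le c_0\sqrt n ,
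\]
where $c_0>0$ depends only on $\alpha$. Put $e_k=(-1)^{k-j+1}$. The integer $s=j+(1+e_k)/2$ has the parity of $k$, and for these $k$ it is within $3/4$ of $z\sqrt k$. So for some $c_1>0$, the function $p_k$ is linear on $[\alpha-c_1/\sqrt n,\alpha+c_1/\sqrt n]$ with slope
\[
\ell_k\bigl(\cosh(\eta/2)+e_k\sinh(\eta/2)\bigr),\qquad
\ell_k=(1-\delta^2)^{k/2}e^{(j+1/2)\eta}\in[c,C].
\]

\step{3} \emph{A better test.}
Fix a smooth function $f:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and has $f(0)=1$. Put
\[
\varepsilon_k=\frac{c_1e_k}{\sqrt n}\,f\Bigl(\frac{k-k_0}{c_0\sqrt n}\Bigr).
\]
We claim that $\E\varepsilon_\nu$ and $\E\varepsilon_\nu\ell_\nu$ are $O(n^{-3/2})$, uniformly in $r\in[0,1]$. If $r\notin[1/4,3/4]$, the event $\varepsilon_\nu\neq0$ has exponentially small probability. Otherwise, the $i$th differences of the binomial probabilities have $\ell^1$ norm $O(n^{-i/2})$ for $i=1,2$. For $i=1$ this follows from unimodality, and for $i=2$ from writing the law as a convolution of two binomial laws of nearly equal size. The $i$th differences of $|\varepsilon_k|$ and of $|\varepsilon_k|\ell_k$ are $O(n^{-(i+1)/2})$ for $i=0,1,2$. Summing the alternating series by parts twice proves the claim.

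Take $r=k_0/n$. By Step 2, the claim and the central limit theorem,
\[
\E p_\nu(\alpha+\varepsilon_\nu)-\E p_\nu(\alpha)
=O(n^{-3/2})+\sinh(\eta/2)\,\E|\varepsilon_\nu|\ell_\nu\geq c/n .
\]
Now round each observation independently to one of its neighbors in $\{0,1/2,1\}$, preserving its conditional mean. Then apply the sign test at level $\alpha+\varepsilon_\nu-C_2n^{-3/2}$. Rounding maps every law with mean $1/2$ to some $Q_{r',0}$. So by the claim, this test has level $\alpha$ for the mean $1/2$ when $C_2$ is large. Rounding does not change $Q_{r,\delta}$. By concavity, $p_k$ has slope at most $2/\alpha$ on $[\alpha/2,1]$, so the term $C_2n^{-3/2}$ costs only $O(n^{-3/2})$ in power. Hence
\[
\beta_n(Q_{r,\delta},1/2)\geq\E p_\nu(\alpha)+c/n
\]
for large $n$. The law $Q_{r,\delta}$ has mean greater than $1/2$ and variance at least $1/13$ for large $n$. Step 1 completes the proof.
\end{proof}

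\subsection{Proofs of the results in Section \ref{sec:moments}}

\begin{proof}[Proof of Theorem \ref{thm:moments} part (i)]
If $\tau^2<K$, which includes the case $\sigma=0$, Markov's inequality gives
\[
\P(\widetilde L>\mu)\le\P(v\geq K/\alpha)\le\alpha\tau^2/K\le\alpha .
\]
So assume that $\tau^2\geq K$, where $K$ is large. The constants in Steps 1 and 2 do not depend on $K$.

The variable $\xi$ is symmetric, its density is at most $C/(1+x^4)$, and its characteristic function vanishes outside $[-1/4,1/4]$. Define
\[
g(x)=x-\mu-\frac z{2\tau}\bigl((x-\mu)^2-\sigma^2\bigr),\qquad T=\sum_ig(X_i)=S_1-\frac{zS_2}{2\tau}.
\]
Then $|g|\le2$. Put $\tau_g^2=n\E g(X_1)^2$ and $\gamma_g=n\E g(X_1)^3/\tau_g^3$. Expanding the powers of $g$ gives
\[
\tau_g=\tau-z\kappa/2+O(1/\tau),\qquad \gamma_g=\kappa/\tau+O(1/\tau^2).
\]

\step{1} \emph{An Edgeworth expansion.}
We show that, uniformly in $t$,
\begin{equation}\label{eq:edge}
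\P(T-\xi>t)=\Psi(t/\tau_g)+O(1/\tau^2),\qquad
\Psi(x)=1-\Phi(x)+\frac{\gamma_g}6(x^2-1)\varphi(x).
\end{equation}
For $|s|\le1/4$, Taylor's formula gives $\E e^{isT}=\exp(-\tau_g^2s^2/2+a)$, where
\[
\bigl|a-\gamma_g(i\tau_gs)^3/6\bigr|\le2\tau_g^2s^4,\qquad |a|\le\tau_g^2|s|^3\le\tau_g^2s^2/4 .
\]
Also $\E e^{is\xi}=1+O(s^2)$. So on this range the characteristic function of $T-\xi$ differs from $e^{-\tau_g^2s^2/2}(1+\gamma_g(i\tau_gs)^3/6)$ by at most
\[
C(s^2+\tau^2s^4+\tau^4s^6)e^{-\tau_g^2s^2/4}.
\]
For $|s|>1/4$ the first function vanishes and the second is at most $Ce^{-\tau_g^2s^2/4}$ in modulus. The integral of the modulus of the difference against $ds/|s|$ is therefore $O(1/\tau^2)$. Fourier inversion gives \eqref{eq:edge}.

\step{2} \emph{Replacing the sample moments.}
Let $t_0=z\tau-(2z^2+1)\kappa/6$. By Lemma \ref{lem:basic}(ii), on $G$ the event $\widetilde L>\mu$ holds if and only if $v\geq K/\alpha$ and
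\[
T-\xi>t_0+K/\sqrt v+r ,
\]
where $r$ is a function of the sample with $|r|\le CN^2/\tau\le1$. Conditioning on the sample and using the bound on the density of $\xi$, we get for every $t$
\[
\bigl|\P(G,\ T-\xi>t+r)-\P(G,\ T-\xi>t)\bigr|\le\frac C\tau\,\E\frac{N^2}{1+(T-t)^2}\le\frac C{\tau^2}.
\]
The last inequality follows from Lemma \ref{lem:basic}(iii). On $G$ we have $K/(2\tau)\le K/\sqrt v\le2K/\tau$. Hence \eqref{eq:edge} gives
\[
\P(\widetilde L>\mu)\le\Psi\Bigl(\frac{t_0}{\tau_g}+\frac K{2\tau\tau_g}\Bigr)+\frac C{\tau^2}.
\]
If $\tau^2\geq4K/\alpha$, then $v\geq K/\alpha$ on $G$, and in the same way
\[
\P(\widetilde L>\mu)\geq\Psi\Bigl(\frac{t_0}{\tau_g}+\frac{2K}{\tau\tau_g}\Bigr)-\frac C{\tau^2}.
\]

\step{3} \emph{The choice of $K$.}
We have $t_0/\tau_g=z+\kappa(z^2-1)/(6\tau)+O(1/\tau^2)$. Therefore $\Psi(t_0/\tau_g)=\alpha+O(1/\tau^2)$. For large $\tau$ we have $-C\le\Psi'\le-c$ on $[z-1,z+4]$. This interval contains all the arguments above, because $K\le\tau^2$. Thus
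\[
\P(\widetilde L>\mu)\le\alpha+\frac{C-cK}{\tau^2},
\]
with $C$ and $c$ independent of $K$. Fix $K$ so large that the right-hand side is at most $\alpha$. This proves validity.

With $K$ fixed, the lower bound in Step 2 gives $\P(\widetilde L>\mu)\geq\alpha-C/\tau^2$ when $\tau^2\geq4K/\alpha$. For smaller $\tau$ this inequality holds as soon as $C\geq4K$. So $\widetilde L$ satisfies condition (a) of Lemma \ref{lem:power}. Condition (b) is trivial when $v<K/\alpha$. Otherwise it follows from $|w|\le v$ and $\P(|\xi|\geq t)\le Ct^{-3}$. The lemma gives the bound on the regret.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments} part (ii)]
We use the following expansion \citep{hall87}. Let $Y_1,Y_2,\dots$ be bounded i.i.d.\ random variables with a density, mean $0$, variance $1$ and third moment $\gamma$. Let $s_Y^2=n^{-1}\sum_i(Y_i-\bar Y)^2$. Then, uniformly in $x$,
\begin{equation}\label{eq:hall}
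\P(\sqrt n\,\bar Y/s_Y>x)=1-\Phi(x)-\frac{\gamma(2x^2+1)\varphi(x)}{6\sqrt n}+o(n^{-1/2}).
\end{equation}
Fix two such laws, the first with $\gamma=0$ and the second with $\gamma<0$. Denote the corresponding probabilities by $\P_0$ and $\P_1$.

Let $M$ be a large constant. In this proof $C$ and $c$ do not depend on $M$, and $n\to\infty$ with $M$ fixed. Draw $\mu$ uniformly from $[1/3,2/3]$ and $\log\sigma$ uniformly from $[-2M,-M]$, independently of each other and of $(Y,U)$. Put $X_i=\mu+\sigma Y_i$, which lies in $[0,1]$.

\step{1} \emph{The critical value is almost independent of $Y$.}
Let $\hat\sigma=\sqrt{v/n}$ and write $L=\bar X-t\hat\sigma/\sqrt n$, where $t=t(\bar X,\hat\sigma,U)$. For $h\geq0$,
\[
L>\mu-h\sigma/\sqrt n\iff T_h:=\frac{\sqrt n\,\bar Y+h}{s_Y}>t ,
\]
and the same holds with weak inequalities. We have $(\bar X,\log\hat\sigma)=(\mu+\sigma\bar Y,\ \log\sigma+\log s_Y)$. Given $Y$, the law of this pair is within total variation distance
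\[
\min\{1,\ 3e^{-M}|\bar Y|+|\log s_Y|/M\}
\]
of the law of $(\mu,\log\sigma)$. Since $\E|\bar Y|+\E|s_Y^2-1|\le C/\sqrt n$ and $\P(s_Y<1/2)\le C/n$, this quantity has expectation at most $C/(M\sqrt n)$ for large $n$.

Let $t_*=t(\mu,\sigma,U)$. It is independent of $Y$ and has the same law under $\P_0$ and $\P_1$. We have shown that replacing $t$ by $t_*$ changes the probability of any event concerning $(Y,t)$ by at most $C/(M\sqrt n)$.

\step{2} \emph{An upper bound on $\E\varphi(t_*)$.}
Suppose that $\rho_n(L,Q)\le1/(M\sqrt n)$ whenever $Q$ is the law of $\mu+\sigma Y_1$ under $\P_0$, with $(\mu,\sigma)$ fixed in the range above. Since $\beta_n(Q,m)\geq\alpha$, letting $m\uparrow\mu$ gives $\P_Q(L\geq\mu)\geq\alpha-1/(M\sqrt n)$. We average this inequality, and the validity of $L$ under the second law, over $(\mu,\sigma)$. By Step 1,
\[
\P_0(T_0\geq t_*)\geq\alpha-\frac C{M\sqrt n},\qquad
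\P_1(T_0>t_*)\le\alpha+\frac C{M\sqrt n}.
\]
Subtracting and applying \eqref{eq:hall} conditionally on $t_*$ gives
\begin{equation}\label{eq:small}
\E\varphi(t_*)\le C/M+o(1).
\end{equation}
The second inequality also gives $\E(1-\Phi(t_*))\le\alpha+o(1)$.

\step{3} \emph{A lower bound on $\E\varphi(t_*)$.}
Take $m=\mu-\sigma/\sqrt n$. By Theorem \ref{thm:exact}, Theorem \ref{thm:opt}(i) and the central limit theorem,
\[
\beta_n(Q,m)\geq\P_Q(L_\alpha>m)=1-\Phi(z-1)+o(1),
\]
uniformly in $(\mu,\sigma)$. Under $\P_0$, the variable $T_1$ converges in law to a normal variable with mean $1$ and variance $1$. So the assumption on the regret and Step 1 give $\E(1-\Phi(t_*-1))\geq1-\Phi(z-1)-o(1)$. Together with Step 2, this yields
\[
\E\bigl(\Phi(t_*)-\Phi(t_*-1)\bigr)\geq\Phi(z)-\Phi(z-1)-o(1).
\]
We have $\Phi(x)-\Phi(x-1)\le C\varphi(x)^{1/2}$ for all $x$. Hence Jensen's inequality gives $\E\varphi(t_*)\geq c$ for large $n$. If $M$ is large enough, this contradicts \eqref{eq:small}.

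All the error terms are uniform in $L$. So for large $n$, one of the laws $Q$ has $\rho_n(L,Q)>1/(M\sqrt n)$. Each of these laws has a density and has variance at least $e^{-4M}$, which completes the proof.
\end{proof}

\end{document}
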